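\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\quint}{\texttt{QUINT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Pooled node embeddings of sublogarithmic length see exactly twice their depth on bounded-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashing methods such as \quint{} give each node of a sparse network a short bit string computed from its neighborhood. Which structural features can be estimated from such strings? We answer this for all local encoders at once, for networks of bounded degree and parameters that add over connected components. Suppose that each node sees $r$ hops and the decoder receives the multiset of the $n$ embeddings. If the parameter is a linear combination of $n$ and of counts of motifs that fit in a $2r$-hop neighborhood, then a constant number of bits per node estimates it within $\eps n$ for each fixed $\eps$. A data-independent variant of \quint{} attains this. Every other additive parameter needs $\Theta(\log n)$ bits per node once $\eps$ is small, which is the order of the adjacency list. The lower bound allows node identifiers, shared randomness and any number of rounds of global pooling. Thus one hop and $o(\log n)$ bits can count $4$-cycles but not $5$-cycles.

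We also consider decoders that know which node owns each embedding, with no pooling during encoding. For these we prove the same lower bound for additive parameters that involve a motif of diameter above $18r$, including the number of components, the matching number and the maximum cut. Finally, for such decoders, testing whether two given nodes are joined by a walk of fixed length $\ell$ takes a number of bits independent of $n$ if $\ell\le 2r$, and $\Theta(\psi\log n)$ bits otherwise. Here the maximum degree $\psi$ may be as large as a small multiple of $\sqrt n$.
\end{abstract}

\section{Introduction}

A node of degree at most $\psi$ in an $n$-node network can list its neighbors in about $\psi\log n$ bits, and these lists determine the network. An embedding is therefore a compression only when it is shorter than that. Bera, Pratap, Verma, Sen and Chakraborty~\cite{quint} showed that this is possible for some tasks. Their method, \quint, hashes the nodes into $d$ bins and records the bins that contain a neighbor. With $d$ depending on $\psi$ but not on $n$, it estimates degrees and numbers of common neighbors.

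Their work raises two broader questions. They ask which structural features can be estimated from the embeddings, and conjecture that the global clustering coefficient is one. They also put forward data-independent hashing as an alternative to learning, which leads one to ask whether a more elaborate encoder of similar length could retain more.

Neither question can be settled by analysing one algorithm. A decoder that sees all the embeddings can combine information from nodes that are far apart. An encoder can exploit identifiers, single out rare configurations, and adapt to statistics of the whole network. We show that on networks of bounded degree all of this together doubles the radius that can be observed, and does no more, until the embeddings reach logarithmic length.\\

\noindent{\large\textbf{Major contributions:}}
We consider encoders that see $r$ hops. Precise definitions are in Section~\ref{sec:problem}.

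{\bf (i) An exact characterization:}
Let the degree be bounded and let the decoder receive the multiset of embeddings. An additive parameter can be estimated within $\eps n$ for every $\eps>0$ from $o(\log n)$ bits per node if and only if it is a combination of $n$ and of counts of motifs that fit in a $2r$-hop neighborhood (Theorem~\ref{thm:main}). For example, $\operatorname{tr}A^\ell$ can be estimated if and only if $\ell\le4r$, where $A$ is the adjacency matrix. Non-additive statistics obey the same limit on networks made mostly of copies of a fixed graph (Theorem~\ref{thm:nonadditive}).

{\bf (ii) Hashing is as strong as adaptive encoding:}
Every parameter on the positive side of (i) is estimated by one data-independent construction of constant length that uses only bitwise OR. The negative side holds even if the encoder is recomputed from global statistics after every bit.

{\bf (iii) Decoders that know the owners:}
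If the decoder receives the embeddings in the order of the nodes, we obtain the one-round model of distributed sketching. Here we prove an $\Omega(\log n)$ bound, on networks of bounded degree, for every additive parameter that involves a motif of diameter above $18r$. We do not determine the exact threshold in this model.

{\bf (iv) Higher-order proximities cannot be compressed:}
In the model of (iii), deciding whether an entry of $A^\ell$ is nonzero needs $\Theta(\psi\log n)$ bits per node for every fixed $\ell>2r$, provided that $n\ge120(\ell+1)\psi^2$ (Theorem~\ref{thm:walks}). So for one-hop embeddings compression ends at the second order.\\

\noindent{\large\textbf{Organisation:}}
Section~\ref{sec:problem} gives the model and the main theorem, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:embedding} describes the embedding, Section~\ref{sec:analysis} contains the analysis and the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

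\section{Problem statement and background}\label{sec:problem}

A \emph{network} is a simple undirected graph on $[n]=\{1,\dots,n\}$ with all degrees at most $\psi$, where $\psi\ge2$. The number of a node is its \emph{name}. Logarithms are to base $2$. The depth $r\ge1$ is a constant, and so is $\psi$ outside Section~\ref{sec:walks}.\\

\noindent{\bf Views and motifs:}
The \emph{$r$-view} of a node $u$ is the graph, rooted at $u$, formed by $u$ and all edges with an endpoint at distance at most $r-1$ from $u$. It includes the names of its nodes. The $1$-view amounts to $u$ and the $u$-th row of $A$.

A \emph{motif} is a connected graph with at least one edge and degrees at most $\psi$. A node is an \emph{$R$-center} of a motif if its $R$-view in the motif is the whole motif. The \emph{reach} of the motif is the least $R$ for which it has an $R$-center. The cycle $C_\ell$ has reach $\lceil\ell/2\rceil$, and cliques and complete bipartite graphs have reach at most $2$.\\

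\noindent{\bf Embedding schemes:}
An $r$-hop scheme of length $b$ assigns a string $\sigma_u\in\{0,1\}^b$ to every node $u$. The encoder and the decoder know $n$, share a random string $\omega$, and have no computational restrictions. We consider two kinds of scheme.

{\it Pooled schemes.} The $i$-th bit of $\sigma_u$ is a function of $\omega$, the $r$-view of $u$, and the multiset of the $(i-1)$-bit prefixes of all $n$ embeddings. The decoder receives the multiset of embeddings.

{\it Indexed schemes.} The string $\sigma_u$ is a function of $\omega$ and the $r$-view of $u$. The decoder receives the list $(\sigma_1,\dots,\sigma_n)$.

Consider a graph neural network with $r$ message-passing layers, whose initial features are names and random numbers. Allow it any number of virtual-node or global attention layers that act on node features alone. This is a pooled scheme, with $b$ the total number of bits that a node exposes to the global layers and the final readout. Its local messages may be arbitrarily long. Features precomputed from the whole network, such as Laplacian eigenvectors, are not covered.\\

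\noindent{\bf Estimation problem:}
An \emph{additive parameter} is a real isomorphism invariant $P$ of graphs with degrees at most $\psi$ that satisfies $P(G\sqcup H)=P(G)+P(H)$. A scheme \emph{$\eps$-estimates} $P$ if, on every $n$-node network $G$, its output is within $\eps n$ of $P(G)$ with probability at least $2/3$. The \emph{coefficient} of a motif $F=(W,E)$ in $P$ is
\[
\widehat P(F)=\sum_{B\subseteq E}(-1)^{|E\setminus B|}P(W,B).
\]
Let $\operatorname{sub}(F,G)$ be the number of subgraphs of $G$ isomorphic to $F$. The following standard expansion explains the term.

\begin{obs}\label{obs:expansion}
$P(G)=nP(K_1)+\sum_F\widehat P(F)\operatorname{sub}(F,G)$, where $F$ ranges over motifs up to isomorphism.
\end{obs}
\begin{proof}
For $S\subseteq E(G)$ let $p(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}P([n],B)$. M\"obius inversion gives $P(G)=\sum_Sp(S)$, and $p(\emptyset)=nP(K_1)$. If $S\neq\emptyset$, additivity shows that the nodes not touched by $S$ cancel. It also shows that $p(S)=0$ when $S$ splits into two nonempty node-disjoint parts.
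\end{proof}

\begin{theorem}\label{thm:main}
Fix $\psi\ge2$, $r\ge1$ and an additive parameter $P$.
\begin{enumerate}
\item Suppose that $\widehat P(F)=0$ for every motif $F$ of reach above $2r$. Then for every $\eps>0$ there is an $r$-hop scheme, both pooled and indexed, that $\eps$-estimates $P$ and has length independent of $n$.
\item Otherwise there are $\eps,c>0$ such that, for all large $n$, every pooled $r$-hop scheme that $\eps$-estimates $P$ has length at least $c\log n$.
\item If $\widehat P(F)\neq0$ for some motif $F$ of diameter above $18r$, then the conclusion of part 2 also holds for indexed schemes.
\end{enumerate}
\end{theorem}

The lower bounds have the right order, since a node can write down its own name and those of its neighbors.

\begin{corollary}\label{cor:examples}
Fix $\psi$ and $r$. The following hold for every sufficiently small fixed $\eps>0$.
\begin{enumerate}
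\item In a pooled scheme, $\eps$-estimating $\operatorname{sub}(F,\cdot)$ takes $O(1)$ bits if $F$ has reach at most $2r$, and $\Theta(\log n)$ bits otherwise.
\item In a pooled scheme, $\eps$-estimating $\operatorname{tr}A^\ell$ takes $O(1)$ bits if $\ell\le4r$, and $\Theta(\log n)$ bits otherwise.
\item In both kinds of scheme, $\eps$-estimating the number of components, the matching number, the independence number or the maximum cut takes $\Theta(\log n)$ bits.
\end{enumerate}
\end{corollary}
\begin{proof}
In $\operatorname{sub}(F,\cdot)$ only $F$ has a nonzero coefficient. The coefficient of $F$ in $\operatorname{tr}A^\ell$ counts the closed $\ell$-walks in $F$ that use every edge. It is positive for $C_\ell$, and is zero if the reach exceeds $\lceil\ell/2\rceil$. For the last part, if only motifs of diameter at most $18r$ had nonzero coefficients, then $P(C_n)$ would be proportional to $n$ for large $n$. The four parameters have the values $1$, $\lfloor n/2\rfloor$, $\lfloor n/2\rfloor$ and $2\lfloor n/2\rfloor$ on $C_n$.
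\end{proof}

Triangles and two-edge paths have reach at most $2$. So on bounded-degree networks with $\Omega(n)$ two-edge paths, one hop and $O(1)$ bits give the global clustering coefficient to any fixed accuracy. This is a form of the conjecture in~\cite{quint}, for the modified embedding of Section~\ref{sec:embedding}.

\section{Related Work}\label{sec:related}

The relevant work falls into three groups: (1) hashing of neighborhoods, (2) expressive power of graph neural networks, and (3) lower bounds for sketches.

\quint~\cite{quint} applies BinSketch~\cite{binsketch} to adjacency vectors, and NodeSketch~\cite{nodesketch} sketches neighborhoods recursively. Propagating mergeable sketches along edges goes back at least to ANF~\cite{anf}, and was used for link prediction by Chamberlain et al.~\cite{elph}. Our upper bound combines this device with the sampling of neighborhoods familiar from property testing~\cite{gr}. It is the easy direction of Theorem~\ref{thm:main}.

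Message passing without identifiers is bounded by the Weisfeiler--Leman test~\cite{xu,morris}. Random features remove this limit~\cite{sato,abboud}; Nerem et al.~\cite{nerem} study their power across graph sizes. Logical descriptions of global readout and attention appear in~\cite{ahvonen,funk}. Loukas~\cite{loukas} proved depth--width lower bounds for networks with identifiers and no readout. He also observed that with a readout, one layer and $O(\psi)$ words of $\Theta(\log n)$ bits suffice for every task. Theorem~\ref{thm:main} describes what happens below this length.

Indexed one-hop schemes form the referee model of Becker et al.~\cite{referee}, which was extended to $r$-hop views in~\cite{locality} to study the detection of cycles. Lower bounds for spanning forests and connectivity~\cite{ny,yu,rt} use graphs of growing degree. Pai and Pemmaraju~\cite{pp} treat $2$-regular graphs, but exact problems. Our bounds concern approximation on networks of bounded degree, and a bound on total communication cannot give them. Indeed, any motif count can be estimated if a random $n^{-\Omega(1)}$ fraction of the nodes send their adjacency lists and the others stay silent. The limit on \emph{each} embedding is essential.

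We borrow several ideas. Hard instances defined by the parity of the edges of a motif come from Verbin and Yu~\cite{vy} and from Kallaugher, Kapralov and Price~\cite{kkp}. The latter, which is the closest work in technique, determines the total size of linear sketches for subgraph counting and also uses an inequality of generalized H\"older type. Hiding a message among identical ones is the basis of privacy amplification by shuffling~\cite{clones}. The exchanges in Section~\ref{sec:indexed} resemble the edge crossings in~\cite{pp}. We know of no earlier characterization of what short local embeddings can estimate.

\section{Pivot embedding}\label{sec:embedding}

Algorithm~\ref{alg:pivot} makes two changes to \quint. It reserves private bins for a few random nodes, called \emph{pivots}, and it hashes edges so that the sketches can be propagated. For $r=1$, the embedding of a non-isolated node is determined by its own bin and its \quint{} sketch under the non-uniform map $\pi$.

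\begin{algorithm}
\caption{Pivot embedding}\label{alg:pivot}
\textbf{Input:} network $G$\qquad\textbf{Parameters:} depth $r$, number of pivots $p$, number of shared bins $D$
\begin{algorithmic}[1]
\State Choose distinct pivots $w_1,\dots,w_p$ uniformly at random and set $\pi(w_i)=i$
\State Map each other node independently to a uniform bin in $\{p+1,\dots,p+D\}$
\State Give each $\sigma_u$ one bit, initially $0$, for every unordered pair of possibly equal bins
\State For every edge $\{u,v\}$, set bit $\{\pi(u),\pi(v)\}$ of $\sigma_u$ and of $\sigma_v$
\For{$r-1$ rounds}
\State Simultaneously for all $u$, replace $\sigma_u$ by $\sigma_u\vee\bigvee_{v:A_{uv}=1}\sigma_v$
\EndFor
\State \Return $\sigma_1,\dots,\sigma_n$
\end{algorithmic}
\end{algorithm}

By induction on $r$, the bits set in $\sigma_u$ are the images under $\pi$ of the edges in the $r$-view of $u$. The length is less than $(p+D+1)^2$.

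\section{Analysing short embeddings}\label{sec:analysis}

\subsection{Estimating motifs of reach at most $2r$}

The embeddings that mention a pivot recognize one another through its private bin. Together they cover twice the depth of the encoder.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
In Observation~\ref{obs:expansion}, share the coefficient of each copy of a motif equally among its $2r$-centers. A copy lies in the $2r$-view of each of these centers. Hence $P(G)=\sum_wg(\text{$2r$-view of }w)$ for a function $g$ that ignores names. There are finitely many views up to isomorphism, so $|g|\le g_0$ for a constant $g_0>0$.

Take $p=\lceil6g_0^2/\eps^2\rceil$ and $D=3p\psi^{4r+2}$. If $n<p$, make every node a pivot. For each $i\le p$, the decoder takes the OR of all embeddings with a set bit that involves bin $i$. It reads the result as a graph $\Gamma_i$ on the bins, rooted at $i$. If $w_i$ is isolated, $\Gamma_i$ is the root alone. Otherwise the embeddings used are those of the nodes within distance $r$ of $w_i$, and the union of their $r$-views is the $2r$-view of $w_i$.

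A $2r$-view has at most $\psi^{2r+1}$ nodes. So with probability at least $5/6$ the map $\pi$ is injective on each of the $p$ views, and each $\Gamma_i$ is a copy of the $2r$-view of $w_i$. The decoder outputs $(n/p)\sum_ig(\Gamma_i)$. By Chebyshev's inequality, the sampling error exceeds $\eps n$ with probability at most $g_0^2/(p\eps^2)\le1/6$.
\end{proof}

\subsection{Hard networks}

Fix a set $W$ of $k$ \emph{positions}, and let $\cE$ be the family of edge sets on $W$ with degrees at most $\psi$. A \emph{block} is a copy of $W$ carrying an edge set from $\cE$. Our networks are disjoint unions of blocks and isolated nodes. The blocks carry independent random edge sets, and the names are assigned by an independent uniform bijection. The names in a block form an injective tuple in $[n]^W$.

One block is the \emph{probe}. A \emph{test} is a deterministic scheme with output in $\{0,1\}$. Given a test, let $\mu(B)$ be the probability that it accepts when the probe carries $B$, and put
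\[
\widehat\mu(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\mu(B),
\qquad\text{so that}\qquad
\mu(B)=\sum_{S\subseteq B}\widehat\mu(S).
\]
Both functions are invariant under permutations of $W$, because the names are uniform.

A \emph{background of scale $m$} is a collection of blocks and isolated nodes, with at most $C_0m$ nodes in all. We will specify two backgrounds, each with $C_0$ depending only on $k$.

\begin{lemma}\label{lem:reduction}
Let $F=(W,E)$ be a motif with $\widehat P(F)\ne0$, and let $m=\lfloor n/(C_0+k)\rfloor$. There is $\eps>0$ such that the following holds for large $n$ and any background of scale $m$. If a scheme $\eps$-estimates $P$, then some test of the same kind and length satisfies $|\widehat\mu(E)|\ge1/(4m)$ on a random network containing the background and a probe.
\end{lemma}
\begin{proof}
Add $m$ \emph{signal} blocks to the background, and pad with isolated nodes. Under one hypothesis, each signal block carries a uniform $B\subseteq E$ with $|E\setminus B|$ even. Under the other, $|E\setminus B|$ is odd. The two means of $P(G)$ differ by $m2^{1-|E|}|\widehat P(F)|$, and both variances are $O(n)$.

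For small $\eps$, comparing the estimate with the midpoint of the means therefore gives acceptance probabilities that differ by at least $1/3-o(1)\ge1/4$. Fix $\omega$ so that this remains true. Now switch the signal blocks from one hypothesis to the other, one at a time. Some step changes the acceptance probability by at least $1/(4m)$. With that block as the probe, the change is $2^{1-|E|}|\widehat\mu(E)|$.
\end{proof}

Our task is thus to bound $\widehat\mu(E)$ polynomially below $1/m$. We write $K=2^b$, and $C$ for constants that depend only on $k$. We will repeatedly use the following fact. If an edge $e$ is outside the $r$-view of $v$ in a graph, then in every spanning subgraph the $r$-view of $v$ is the same with and without $e$.

\subsection{Lower bound for pooled schemes}

For an edge set $S$, let $V(S)$ be its set of endpoints. Call $S$ a \emph{piece} if $(V(S),S)$ is a motif of reach at most $r$. Call $S$ \emph{visible} if it is empty, a motif of reach at most $2r$, or a union of two node-disjoint pieces.

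\begin{obs}\label{obs:common}
A union of pieces that all contain a position $w$ has reach at most $2r$. Consequently, if pieces have a union that is not visible, then there are at least three of them and no position lies in all of them.
\end{obs}
\begin{proof}
In each piece, $w$ is within distance $r$ of an $r$-center, and every edge has an endpoint within distance $r-1$ of that center. So $w$ is a $2r$-center of the union. One or two pieces either have a common position or are two node-disjoint pieces.
\end{proof}

The background for this subsection consists of $m$ isolated nodes and, for every nonempty $T\in\cE$, of $k$ \emph{groups of type $T$}. A group of type $T$ has $m$ blocks, each of which carries $T$ or $\emptyset$ according to its own fair bit.

\begin{lemma}\label{lem:key}
Suppose that the network contains this background and a probe, and that $S\in\cE$ is not visible. Then every pooled test of length $b$ satisfies
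\[
|\widehat\mu(S)|\le CK^C(\log n)^3\,m^{-k/(k-1)}.
\]
\end{lemma}

The idea is as follows. We write the effect of $S$ as a sum of mixed differences of order at least three, with one direction for each piece. A direction that produces common embeddings is masked by the background, which damps it by about $m^{-1/2}$. A direction that produces rare embeddings is not masked. However, pieces with no common position can seldom all be rare together. This last step uses a special case of Finner's inequality.

\begin{lemma}[Finner~\cite{finner}]\label{lem:finner}
Let $x=(x_w)_{w\in W}$ have independent coordinates, and let $j\ge2$. Let $g_1,\dots,g_j$ be nonnegative functions of $x$ such that each coordinate is ignored by at least one of them. Then $\E\prod_ig_i^{1/(j-1)}\le\prod_i(\E g_i)^{1/(j-1)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: signed networks.}
We work in the free abelian group generated by the named $r$-views, and identify a network with the sum of its views. A \emph{histogram} is an integer vector indexed by $\{0,1\}^b$. Extend the test arbitrarily to multisets with negative multiplicities.

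For a histogram $t$, let $f_t$ map a view to the embedding that it would receive if the multiset of prefixes in every round were read off from $t$. Let $h_t$ be the additive map that sends a view to the unit vector indexed by its image under $f_t$. The counts of $i$-bit prefixes in $h_t(Y)$ depend on $t$ only through its counts of $(i-1)$-bit prefixes. By induction on $i$, every group element $Y$ therefore has exactly one histogram $t$ with
\begin{equation}\label{eq:fixed}
h_t(Y)=t.
\end{equation}
Call it $t(Y)$. It is obtained by running the encoder on $Y$ round by round, so for a real network it is the input of the decoder. Let $\Phi(Y)\in\{0,1\}$ be the decoder's answer on $t(Y)$, and write $\nabla_z\Phi(Y)=\Phi(Y+z)-\Phi(Y)$.

\emph{Step 2: expansion into pieces.}
Let $y(T,x)$ be the sum of the $k$ views of a block with edge set $T$ and names $x$. Put $z(T,x)=y(T,x)-y(\emptyset,x)$. This depends only on the restriction of $x$ to $V(T)$. From now on $x$ denotes the names of the probe, $z(T)=z(T,x)$, and $Y_0$ is the network with an empty probe. The network in which the probe carries $B$ is $Y_0+z(B)$.

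By M\"obius inversion,
\[
z(B)=\sum_{\emptyset\ne S'\subseteq B}\ \sum_{T\subseteq S'}(-1)^{|S'\setminus T|}z(T).
\]
If $S'$ is not a piece, then the $r$-view of each position $v$ in $(W,S')$ misses some edge of $S'$. Toggling this edge cancels the contributions of $v$ to the inner sum, so that sum is zero. Let $i$ index the pairs $(S_i,T_i)$ with $S_i$ a piece and $\emptyset\ne T_i\subseteq S_i$, and let $u_i=(-1)^{|S_i\setminus T_i|}z(T_i)$. We have shown that $z(B)=\sum_{i:S_i\subseteq B}u_i$. Hence
\[
\Phi(Y_0+z(B))=\prod_{i:S_i\subseteq B}(1+\nabla_{u_i})\,\Phi(Y_0).
\]
Expanding the product and inverting once more gives
\[
\widehat\mu(S)=\sum_{I:\ \bigcup_{i\in I}S_i=S}\E\Big[\prod_{i\in I}\nabla_{u_i}\Phi(Y_0)\Big].
\]

Fix $I$ in this sum. By Observation~\ref{obs:common}, there is $J\subseteq I$ of size $j$, with $3\le j\le k$, such that no position lies in all $V(S_i)$ with $i\in J$. To find it, choose for each position a piece that misses it, and add further indices if fewer than three were chosen. Expand the differences indexed by $I\setminus J$, and use $\nabla_{-z}\Phi(Y)=-\nabla_z\Phi(Y-z)$. Then $\widehat\mu(S)$ is a signed sum of at most $C$ terms of the form
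\[
\Theta=\E\Big[\prod_{i\in J}\nabla_{z(T_i)}\Phi(Y_0+Y_1)\Big],
\qquad Y_1=\sum_{T\in\cE}c_Tz(T),
\]
with fixed integers $|c_T|\le C$. It suffices to bound one such term.

\emph{Step 3: masking.}
Introduce independent fair bits $\eta_i$ for $i\in J$, and let $Y=Y_0+Y_1+\sum_{i\in J}\eta_iz(T_i)$. Then
\[
\Theta=2^j\,\E\Big[\Phi(Y)\prod_{i\in J}(2\eta_i-1)\Big].
\]
Give each $i\in J$ its own group of type $T_i$. For a histogram $t$, divide this group into classes according to the value of $h_t(z(T_i,x'))$, where $x'$ is the tuple of names of the block. There are at most $L=K^{2k}$ possible values. Let $N_i(t,x)$ be the number of blocks in the group whose value equals $h_t(z(T_i,x))$. Let $\Lambda_i(t,x)$ be the sum of their signs, where a block has sign $+1$ if it carries $T_i$ and $-1$ otherwise.

Fix all names and fix $t$. By~\eqref{eq:fixed}, the event $t(Y)=t$ is the event $h_t(Y)=t$. Since $h_t$ is additive, this event is unchanged when $\eta_i$ is permuted with the bits of those $N_i(t,x)$ blocks. Also, $\Phi(Y)$ is constant on it. So inside the expectation over this event we may replace $2\eta_i-1$ by the average of the $1+N_i(t,x)$ signs, separately for each $i$. Summing over $t$ gives
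\begin{equation}\label{eq:mask}
|\Theta|\le2^j\,\E\prod_{i\in J}\frac{|2\eta_i-1+\Lambda_i(t(Y),x)|}{1+N_i(t(Y),x)}.
\end{equation}

The histogram $t(Y)$ always lies in the set $\cT$ of histograms with entries of absolute value at most $Cn$. Choose an integer $s$ with $|\cT|\le e^s$ and $\max\{2,\ln n\}\le s\le CK\log n$. Given the names, Hoeffding's inequality shows that the sign sum $\Lambda$ of a class of size $N$ satisfies $\Lambda^2\le8sN$, except with probability $2e^{-4s}$. There are at most $kme^s$ choices of a histogram in $\cT$, a group and a nonempty class. So all these bounds hold together, except with probability $2k/n^2$.

When they hold, the $i$-th factor in~\eqref{eq:mask} is at most
\[
\min\Big\{1,\Big(\frac{16s}{1+N_i}\Big)^{1/2}\Big\}\le\Big(\frac{16s}{1+N_i}\Big)^{1/(j-1)},
\]
since $j\ge3$. Every factor is always at most $1$. Therefore
\begin{equation}\label{eq:rare}
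|\Theta|\le Cs^{3/2}\,\E\prod_{i\in J}\big(1+N_i(t(Y),x)\big)^{-1/(j-1)}+Cn^{-2}.
\end{equation}

\emph{Step 4: averaging over the names of the probe.}
Condition on all edge sets, on the bits $\eta_i$, and on the names of all blocks other than the probe. Then $x$ is a uniform injective tuple from the set $\cR$ of remaining names, and $|\cR|\ge m+k$. The element $Y_0$ is now fixed, because every name in $\cR$ is isolated in it.

As $x$ varies, $t(Y)$ takes at most $K^{k|\cE|}$ values. Indeed, to run the encoder on $Y$ it is enough to know $Y_0$ and the strings received by the $k|\cE|$ views in the sums $y(T,x)$, $T\in\cE$. We bound the expectation by a sum over these values of $t$.

For fixed $t$, let $X_i(t)$ be the conditional mean of $1/(1+N_i(t,x))$. This function of $x$ depends only on the coordinates in $V(T_i)\subseteq V(S_i)$. Extend it by zero when those coordinates are not distinct. Its mean under the product measure on $\cR^W$ is then at most $X_i(t)$. The uniform measure on injective tuples has density at most $k^k/k!$ with respect to the product measure. So Lemma~\ref{lem:finner} bounds the expectation in~\eqref{eq:rare} by
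\begin{equation}\label{eq:afterfinner}
CK^{k|\cE|}\;\E\prod_{i\in J}\Big(\max_{t\in\cT}X_i(t)\Big)^{1/(j-1)}.
\end{equation}

\begin{claim}\label{claim:moment}
For each fixed $t$ and $i$, we have $\big(\E X_i(t)^s\big)^{1/s}\le s(L+k^2)/m$.
\end{claim}
\begin{proof}
Let $x_1,\dots,x_s$ be conditionally independent uniform injective tuples from $\cR$. Then $\E X_i(t)^s=\E\prod_a(1+N_i(t,x_a))^{-1}$. Going through them in order, call $x_a$ \emph{fresh} if it shares no name with an earlier fresh tuple. Given the past, $x_a$ fails to be fresh with probability at most $sk^2/m$. So a given set of $q$ indices is the set of fresh indices with probability at most $(sk^2/m)^{s-q}$.

Condition on this set. The joint law is invariant under permutations of $[n]$. Hence the $q$ fresh tuples and the $m$ tuples of group $i$ are uniformly random disjoint tuples, and in particular they are exchangeable. Divide all $m+q$ of them into classes as in Step 3, and let $\nu(\cdot)$ denote the size of the class of a tuple. The sum of $1/\nu$ over all the tuples is at most $L$. By exchangeability, the product of $1/\nu$ over the fresh tuples has mean at most
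\[
\frac{L^q}{(m+q)\cdots(m+1)}\le(L/m)^q.
\]
For fresh $x_a$ we have $\nu(x_a)\le N_i(t,x_a)+q\le s(1+N_i(t,x_a))$. Bounding the factors of the other tuples by $1$, we get
\[
\E X_i(t)^s\le\sum_q\binom sq\Big(\frac{sk^2}m\Big)^{s-q}\Big(\frac{sL}m\Big)^q=\Big(\frac{s(L+k^2)}m\Big)^s.\qedhere
\]
\end{proof}

Since $|\cT|\le e^s$, the claim shows that $\max_tX_i(t)$ has $L^s$ norm at most $es(L+k^2)/m$. The same bound holds for its $L^{j/(j-1)}$ norm, because $j/(j-1)\le3/2\le s$. By H\"older's inequality, \eqref{eq:afterfinner} is at most $CK^C(s/m)^{j/(j-1)}$. Substituting in~\eqref{eq:rare}, and using $j\le k$ and $m\le n$, gives $|\Theta|\le CK^Cs^3m^{-k/(k-1)}$. As $s\le CK\log n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $F=(W,E)$ have reach above $2r$ and $\widehat P(F)\ne0$. Since $F$ is connected, $E$ is not visible. Lemmas~\ref{lem:reduction} and~\ref{lem:key} give
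\[
\frac1{4m}\le CK^C(\log n)^3m^{-k/(k-1)}.
\]
As $m=\Theta(n)$, this forces $K\ge n^{c}$ for some $c>0$ and all large $n$.
\end{proof}

The same lemma shows that additivity is not the source of the limit.

\begin{theorem}\label{thm:nonadditive}
Let $H$ and $H'$ be fixed $k$-node graphs with degrees at most $\psi$ that contain equally many copies of every motif of reach at most $2r$. For every $\delta>0$ there is $c>0$ such that, for all large $n$, there are two distributions on $n$-node networks with the following properties. All but $\delta n$ nodes lie in disjoint copies of $H$ under the first, and of $H'$ under the second. The acceptance probabilities of any pooled $r$-hop scheme of length at most $c\log n$ differ between them by at most $n^{-c}$.
\end{theorem}
\begin{proof}
We first check that $H$ and $H'$ contain equally many copies of every visible edge set. Only a disjoint union of two pieces needs an argument. Consider all pairs of injective homomorphisms of the two pieces into $H$. The number of pairs is the same for $H'$. Pairs with overlapping images correspond to injective homomorphisms of graphs obtained by gluing the pieces. Such a graph has reach at most $2r$ by the argument of Observation~\ref{obs:common}, so these counts also agree. Subtracting leaves the pairs with disjoint images.

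Take the background of Lemma~\ref{lem:key} with $m=\lfloor\delta n/(2C_0)\rfloor$. Fill the rest of the network with blocks carrying $H$, or with blocks carrying $H'$, leaving fewer than $k$ nodes over. Fix $\omega$ and switch these blocks one at a time. Each step changes the acceptance probability by
\[
\sum_{S\subseteq E(H)}\widehat\mu(S)-\sum_{S\subseteq E(H')}\widehat\mu(S).
\]
The visible sets cancel. By Lemma~\ref{lem:key}, the at most $n$ steps add up to $O(K^C(\log n)^3n^{-1/(k-1)})$. This is at most $n^{-c}$ when $c$ is small.
\end{proof}

Part 2 of Theorem~\ref{thm:main} also covers indexed decoders for many hashing methods. Suppose that $\omega$ consists of independent bins $\pi(u)$ with a common distribution on $D$ values, and that the encoder sees names only through their bins. Append $\pi(u)$ to $\sigma_u$. A pooled decoder can list the resulting pairs in random order, which simulates the indexed scheme on a random renaming of $G$. So $b+\log D=\Omega(\log n)$ for every parameter in part 2.

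\subsection{Lower bound for indexed schemes}\label{sec:indexed}

For general indexed schemes, equal embeddings at different nodes no longer mask each other. We instead exchange names between blocks in a way that leaves every embedding unchanged. The next lemma shows that many such exchanges exist.

\begin{lemma}\label{lem:rectangles}
Color the cells of an $M\times M$ matrix with at most $L$ colors, where $M\ge3$. Call cells $(a,c)$ and $(a',c')$ \emph{compatible} if they, $(a,c')$ and $(a',c)$ all have the same color. Choose the $M$ cells of a uniform permutation, and mark one of them uniformly. Let $Q$ be the number of chosen cells compatible with the marked cell, including itself. Then $\E[1/Q]\le4LM^{-1/3}$.
\end{lemma}
\begin{proof}
For a cell, let $q$ be the fraction of all $M^2$ cells that are compatible with it. Suppose that the cells of one color with $q<\theta$ have density $\beta$. Two applications of the Cauchy--Schwarz inequality give at least $\beta^4M^4$ quadruples $(a,c,a',c')$ whose four cells lie in this set. There are at most $\beta\theta M^4$ such quadruples, so $\beta\le\theta^{1/3}$. The marked cell is uniform, and hence satisfies $\Pr[q<\theta]\le L\theta^{1/3}$.

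Condition on the marked cell, and suppose that $qM\ge16$. The other chosen cells form a uniform permutation of a minor of order $M-1$. This minor contains at least $qM^2-2M$ compatible cells, so the mean $\lambda$ of $Q-1$ lies between $qM-2$ and $M-1$. Two distinct cells of the minor are both chosen with probability at most $1/((M-1)(M-2))$. So the variance is at most $\lambda+\lambda^2/(M-2)\le3\lambda$. Chebyshev's inequality gives
\[
\E[1/Q\mid\text{marked cell}]\le\frac2\lambda+\frac{12}\lambda\le\frac{16}{qM}.
\]
It follows that
\[
\E[1/Q]\le\E\min\Big\{1,\frac{16}{qM}\Big\}\le\int_0^1L\Big(\frac{16}{M\theta}\Big)^{1/3}d\theta\le4LM^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $F=(W,E)$ have $\widehat P(F)\ne0$ and contain a shortest path $v_0,\dots,v_{18r+1}$. Define five special edges by
\[
e_0=v_{3r}v_{3r+1},\qquad e_i=v_{6r(i-1)}v_{6r(i-1)+1}\quad(1\le i\le4).
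\]
Let $Z_i\subseteq Z_i'\subseteq Z_i''$ be the sets of positions within distance $r-1$, $2r-1$ and $3r-1$, in $F$, of an endpoint of $e_i$. The sets $Z_1'',\dots,Z_4''$ are pairwise disjoint, and $Z_0$ is disjoint from $Z_1',\dots,Z_4'$. In any spanning subgraph of $F$, the following hold for $r$-views:
\begin{itemize}
\item only the views of positions in $Z_i$ depend on the presence of $e_i$;
\item only the views of positions in $Z_i'$ can contain a position of $Z_i$;
\item the view of a position in $Z_i'$ lies inside $Z_i''$.
\end{itemize}

For every set $B_0\subseteq E$ of non-special edges, the background has $m$ blocks that carry $B_0$ and a uniform subset of the special edges. Now $\widehat\mu(E)$ is a signed sum, over $B_0$, of the fifth-order differences of $\mu$ in the special edges at $B_0$. Fix $B_0$. Number the probe $1$, and number the blocks of type $B_0$ from $2$ to $M=m+1$. Let all $M$ blocks carry $B_0$, and let the independent fair bit $\xi_{a,i}$ record whether block $a$ carries $e_i$.

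Write $\gamma$ for the assignment of names, and $g_\gamma(\xi)\in[0,1]$ for the acceptance probability given $\gamma$ and $\xi$. Put
\[
\widehat g_\gamma(a_0,\dots,a_4)=\E_\xi\Big[g_\gamma(\xi)\prod_{i=0}^4(-1)^{\xi_{a_i,i}}\Big].
\]
The fifth-order difference equals $\pm2^5\,\E\,\widehat g_\gamma(1,1,1,1,1)$. By Parseval's identity, for each $\gamma$ the squares of the $M^5$ numbers $\widehat g_\gamma(a_0,\dots,a_4)$ sum to at most $1$.

For $1\le i\le4$, the \emph{$i$-th table} of a tuple of names lists the embeddings of the positions in $Z_i'$, both with and without $e_i$. It depends only on the names in $Z_i''$, and takes at most $L=K^{2k}$ values. Call blocks $a$ and $a'$ \emph{$i$-partners} if their two tuples, and the two tuples obtained by exchanging their names on $Z_i$, all have the same $i$-th table. Let $Q_i(a)$ be the number of $i$-partners of $a$, including $a$.

Given $a,a_1,\dots,a_4$, obtain $\gamma'$ from $\gamma$ by exchanging the names on $Z_i$ between blocks $a$ and $a_i$, for each $1\le i\le4$. Obtain $\xi'$ from $\xi$ by exchanging $\xi_{a,i}$ with $\xi_{a_i,i}$. Suppose that each $a_i$ is an $i$-partner of $a$ under $\gamma$. We claim that every name then has the same embedding under $(\gamma',\xi')$ as under $(\gamma,\xi)$. A name in $Z_i$ moves together with the only bit that affects it, and the table is unchanged. A name in $Z_i'\setminus Z_i$ is affected by no bit, and the table is again unchanged. All other names keep their views. Therefore
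\[
\widehat g_\gamma(a,a,a,a,a)=\widehat g_{\gamma'}(a,a_1,a_2,a_3,a_4).
\]

For fixed $a,a_1,\dots,a_4$, the map $\gamma\mapsto\gamma'$ is a bijection. Summing over partners and applying Parseval's identity gives
\[
\sum_a\E\Big[\widehat g_\gamma(a,\dots,a)^2\prod_{i=1}^4Q_i(a)\Big]\le\sum_{a,a_1,\dots,a_4}\E\,\widehat g_\gamma(a,a_1,\dots,a_4)^2\le1.
\]
The $M$ terms on the left are equal by symmetry. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:indexed}
\E|\widehat g_\gamma(1,\dots,1)|\le M^{-1/2}\Big(\E\prod_{i=1}^4\frac1{Q_i(1)}\Big)^{1/2}.
\end{equation}

To bound the last expectation, start from any assignment of names. For each $i$, permute the $M$ tuples on $Z_i$ uniformly among the blocks, and independently do the same with the $M$ tuples on $Z_i''\setminus Z_i$. This preserves the uniform distribution of $\gamma$. Given the starting assignment, the four numbers $Q_i(1)$ are independent. Each is distributed as $Q$ in Lemma~\ref{lem:rectangles}, with the tuples on $Z_i$ as rows, the tuples on $Z_i''\setminus Z_i$ as columns, and the tables as colors.

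Hence~\eqref{eq:indexed} is at most $M^{-1/2}(4LM^{-1/3})^2=16L^2M^{-7/6}$, and $|\widehat\mu(E)|\le CK^{4k}m^{-7/6}$. Lemma~\ref{lem:reduction} now gives $b\ge(\log n)/(24k)-O(1)$.
\end{proof}

\subsection{Estimating higher-order proximities}\label{sec:walks}

We now give the decoder a pair $u,v$, which the encoder does not know, and ask about $(A^\ell)_{uv}$. For this task the threshold is exact for indexed schemes, and the degree may grow with $n$.

\begin{theorem}\label{thm:walks}
Fix $r,\ell\ge1$ and let $\psi\ge2$.
\begin{enumerate}
\item If $\ell\le2r$, there is an indexed $r$-hop scheme of length $O(r\psi^r\log\psi)$ that computes any given entry $(A^\ell)_{uv}$ with probability at least $2/3$.
\item Let $\ell>2r$ and $n\ge120(\ell+1)\psi^2$. Suppose that an indexed $r$-hop scheme decides whether $(A^\ell)_{uv}>0$ with probability at least $2/3$, for every network and every pair. Then its length is $\Omega(\psi\log n)$ as $n\to\infty$, with a constant that depends only on $\ell$.
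\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, each edge of an $\ell$-walk from $u$ to $v$ lies in the $r$-view of $u$ or of $v$. Run Algorithm~\ref{alg:pivot} with $p=0$ and $D=6\psi^{2r+2}$, and store each embedding as a list of its at most $2\psi^r$ set bits. With probability at least $2/3$, the map $\pi$ is injective on the union of the two views. The decoder then counts the walks from $\pi(u)$ to $\pi(v)$ in $\sigma_u\vee\sigma_v$.

For part 2, let $M=\lfloor n/(\ell+1)\rfloor\ge60\psi^2$ and $q=\psi-1$. Take nodes $(i,a)$ with \emph{layer} $0\le i\le\ell$ and $a\in[M]$, with fixed names. Leave the other nodes isolated. For each $a$, form the path $(1,a),\dots,(\ell-1,a)$, but keep its edge between layers $r$ and $r+1$ only if a fair bit $\xi_a$ equals $1$. Choose independent uniform permutations $\alpha_1,\beta_1,\dots,\alpha_q,\beta_q$ of $[M]$. For all $a$ and $j$, join $(1,a)$ to $(0,\alpha_j(a))$ and $(\ell-1,a)$ to $(\ell,\beta_j(a))$, merging parallel edges. All degrees are at most $\psi$.

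Choose $a\in[M]$ and $j\in[q]$ uniformly, and query $u=(0,\alpha_j(a))$ and $v=(\ell,\beta_j(a))$. An $\ell$-walk from $u$ to $v$ must advance one layer at each step. A path other than the $a$-th is attached to both $u$ and $v$ with probability at most $q^2/M\le1/60$. So, for some fixed $\omega$, the decoder recovers $\xi_a$ with probability at least $0.65$.

Since $\ell>2r$, each bit affects only the views of nodes on its own path, in layers $1,\dots,2r$. Let $Y$ list each node's embedding for both values of the one bit that may affect it. Then $Y$ has at most $2nb$ bits and is a function of the permutations. The decoder's answer is a function $g_{Y,u,v}(\xi)\in\{-1,1\}$, with $1$ meaning yes, and $\xi$ is independent of $(Y,u,v,a)$.

Let $\widehat g(a')=\E_\xi[g_{Y,u,v}(\xi)(2\xi_{a'}-1)]$. Then $\E\,\widehat g(a)\ge0.3$, so $\widehat g(a)\ge0.1$ with probability at least $0.2$. By Parseval's identity, at most $100$ indices $a'$ have $\widehat g(a')\ge0.1$, and they are determined by $(Y,u,v)$. Thus the conditional entropy satisfies $H(a\mid Y,u,v)\le1+\log100+0.8\log M$. Since $a$ is independent of $Y$, we obtain
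\[
I(a;u,v\mid Y)\ge0.2\log M-8.
\]
On the other hand, subadditivity of entropy gives
\[
H(u,v\mid Y,a,j)=\frac1{qM}\sum_{a',j'}H\big(\alpha_{j'}(a'),\beta_{j'}(a')\mid Y\big)
\ge\frac{2q\log M!-2nb}{qM}\ge2\log M-3-\frac{4(\ell+1)b}q.
\]
As $H(u,v\mid Y)\le2\log M$, it follows that $I(a;u,v\mid Y)\le3+4(\ell+1)b/q$. The two bounds together give
\[
b\ge\frac{(\psi-1)(0.2\log M-11)}{4(\ell+1)}.\qedhere
\]
\end{proof}

Adjacency lists show that part 2 is tight. It also limits the fourth-order guarantee in~\cite[Theorem 10]{quint}. That argument sums $n$ products of estimates while leaving their failure probabilities aside, and uses a dimension independent of $n$. A \quint{} sketch has at most $\psi$ ones, so it can be written in $\psi\lceil\log(d+1)\rceil$ bits. By Theorem~\ref{thm:walks}, for bounded $\psi$ no decoder can tell the zero entries of $A^4$ from the nonzero ones, with probability $2/3$ on each entry, unless $d\ge n^{\Omega(1)}$.

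\section{Conclusion and open questions}\label{sec:conclusion}

On networks of bounded degree, pooled $r$-hop embeddings of sublogarithmic length estimate exactly those additive parameters that are determined by $2r$-hop neighborhoods. A constant-length hash attains all of them. Identifiers, adaptivity and longer embeddings add no further parameter until the length is within a constant factor of the adjacency list.

The main remaining question concerns indexed decoders. Theorem~\ref{thm:main} leaves open the motifs of reach above $2r$ and diameter at most $18r$. We conjecture that they too need $\Omega(\log n)$ bits. The first case is counting $5$-cycles from one hop.

Our constants $c$ are small, so the lower bounds are asymptotic statements and not predictions for a particular dataset. It would be useful to know the best constant for a given motif, and how it behaves when the degree grows. One may also ask what changes when nodes can read the indexed list between rounds, and whether a similar characterization holds for hypergraphs.

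\end{document}
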